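# THE NEWTON COMPLEXITY OF CONVEX TRACE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which convex trace functions can be minimized over an affine set with few linear systems. Let $f$ be a closed convex function of one variable, not affine and finite at more than one point, and consider its trace function on a Euclidean Jordan algebra of rank $n$. We count the Newton systems that a deterministic method needs to halve the duality gap from an arbitrary feasible pair, when the constraints are accessed only through such systems and all other work is free. If $f'$ is a quasisymmetric homeomorphism of the line, this number is $O(n^{1/3-\delta})$ for some $\delta=\delta(f)>0$. An explicit formula gives it up to a squared logarithm, and up to a constant factor for vectors and for products of second-order cones. For every other $f$ it is at least $n/4-O(1)$. In particular, the known exponent for $\ell_p$ regression is optimal in this model.

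2020 *Mathematics Subject Classification.* 90C25, 90C60, 26B25, 17C20.

*Key words and phrases.* Trace function, symmetric cone, circular cone, quasisymmetric map, oracle complexity.

## 1. Introduction

Let $V$ be a Euclidean Jordan algebra of rank $n$, with unit $e$ and inner product $\langle x,y\rangle=\operatorname{tr}(x\circ y)$. By [11], every $x\in V$ has a spectral decomposition
$$x=\lambda_1c_1+\dots+\lambda_nc_n, \tag{1.1}$$
where the Jordan frame $c_1,\dots,c_n$ is orthonormal and has sum $e$. Examples are $\mathbb R^n$, the symmetric $n\times n$ matrices, and the algebra of a product of $n/2$ second-order cones of any dimensions.

A closed proper convex function $f:\mathbb R\to\mathbb R\cup\{+\infty\}$ defines the *trace function*
$$F(x)=f^{\rm tr}(x):=f(\lambda_1)+\dots+f(\lambda_n). \tag{1.2}$$
It is convex; see Chen, Liao and Pan [8] for second-order cones, and [3, 7] for symmetric cones. Baes [3] also gives
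$$F^*=(f^*)^{\rm tr},\qquad \nabla F(x)=f'(x):=\sum_i f'(\lambda_i)c_i, \tag{1.3}$$
the second formula for differentiable $f$.

Wu, Chang and Lin [16] carry the convexity over to circular cones, under a monotonicity condition on $f$. Their motivation is the theory of penalty and barrier methods [2], and they expect the rest to be easy once enough convex trace functions are available. We ask for which $f$ this expectation is right.

The subproblem of a penalty or barrier method has the form
$$\text{minimize } F(x)-\langle y_0,x\rangle\quad\text{subject to } x\in x_0+L, \tag{1.4}$$
where $L\subset V$ is a subspace. A pair $(x,y)$ is *feasible* if $x\in x_0+L$ and $y\in y_0+L^\perp$. Its duality gap
$$G(x,y):=F(x)+F^*(y)-\langle x,y\rangle\ge0 \tag{1.5}$$
bounds the error of $x$ in (1.4).

Given a self-adjoint positive definite operator $H$ on $V$ and $g\in V$, the *Newton system* $(H,g)$ asks for the unique solution of
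$$w=Hu+g,\qquad u\in L,\quad w\in L^\perp. \tag{1.6}$$
A step of Newton's method or of reweighted least squares is such a system.

We consider deterministic methods that know $f,x_0,y_0$ and learn about $L$ only by solving Newton systems of their choice. Arithmetic is exact, and computations not involving $L$ are not counted. Let $N_f(V)$ be the least number of systems with which such a method finds a feasible pair of gap at most $G_0/2$, for every $L$ and every start with $0<G_0:=G(x_0,y_0)<\infty$. By restarting, $N_f(V)\lceil\log_2(1/\varepsilon)\rceil$ systems reduce the gap by the factor $\varepsilon$.

The closest earlier results concern $f(t)=|t|^p$ on $\mathbb R^n$, with $1<p<\infty$. Up to logarithms, Bubeck, Cohen, Lee and Li [6] reach high accuracy with $n^{|1/2-1/p|}$ linear systems. Adil, Kyng, Peng and Sachdeva [1] improve this to $n^{|p-2|/(2p+|p-2|)}$. For $p\geq2$, Jambulapati, Liu and Sidford [12] use randomization to replace $n$ by $\dim L$.

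We say that $f$ satisfies the *quasisymmetric condition* if $f'$ is an increasing homeomorphism of $\mathbb R$ and, for some $M$,
$$\frac1M\le\frac{f'(a+s)-f'(a)}{f'(a)-f'(a-s)}\le M\qquad(a\in\mathbb R,\ s>0). \tag{1.7}$$
This condition is due to Beurling and Ahlfors [5], and Benoist [4] uses it in convex geometry. It allows $f''$ to have both zeros and poles, or even to vanish almost everywhere [5].

For such $f$ and $I=[a,b]$, define the length, increment, energy and slope of $I$ by
$$\ell(I)=b-a,\quad \mu(I)=f'(b)-f'(a),\quad E(I)=\ell(I)\mu(I),\quad m(I)=\mu(I)/\ell(I).$$
For $r\ge1$, put
$$\begin{aligned}\kappa(r)&:=\sup\big\{(m(J)/m(I))^{\pm1/2}\ \big|\ I\subset J,\ E(J)\le rE(I)\big\},\\ T_f(n)&:=\min\big\{T\in\{1,\dots,n\}\ \big|\ \kappa(n/T)\le T\big\}.\end{aligned} \tag{1.8}$$

**Theorem 1.1.** *Let $f$ be closed and convex, not affine, and finite at more than one point. Let $V$ have rank $n$, and let $n_*$ be the largest rank of a simple factor of $V$.*

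(1) *If $f$ satisfies the quasisymmetric condition, then*
$$C^{-1}T_f(n)\le N_f(V)\le C\,T_f(n)\min\{n_*,\log_2(2T_f(n))\}^2,$$
*and $T_f(n)\le Cn^{1/3-\delta}$. Here $C,\delta>0$ depend only on $M$.*

(2) *Otherwise $N_f(V)\ge(n-n_0)/4$, where $n_0$ is an absolute constant.*

*Both lower bounds hold even if the method only has to return a feasible $x$ with error at most $G_0/2$.*

So no $f$ has a complexity of order strictly between $n^{1/3}$ and $n$. Part (2) concerns arbitrary starts. It is consistent with the $O(\sqrt n\log(1/\varepsilon))$ bounds for path following [15], which assume a well-centered start.

Our method is the relaxed Douglas–Rachford iteration [10, 13] with a changing metric. The idea of reweighting the few directions where large errors occur comes from width reduction [9, 1]. The lower bounds use resisting oracles in the sense of Nemirovsky and Yudin [14]. Section 2 proves part (1), and Section 3 proves part (2).

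## 2. The quasisymmetric condition

We write $\gamma(a,b)=f(a)+f^*(b)-ab$ for the scalar gap. For a start $(x_0,y_0)$, define
$$\Gamma(u,w):=G(x_0+u,y_0+w)+\langle u,w\rangle=G(x_0+u,y_0)+G(x_0,y_0+w)-G_0. \tag{2.1}$$
The function $\Gamma$ is convex, is at least $-G_0$, and equals the gap on $L\times L^\perp$.

In this section, except in Lemma 2.5, $f$ satisfies the quasisymmetric condition and $C$ denotes constants depending only on $M$. Two intervals are *comparable* if their lengths, and also their increments, agree up to a factor $C$. We write $E(a,b)$ for the energy of the interval between $a$ and $b$.

For two decompositions $\bar x=\sum\lambda_ic_i$ and $x=\sum\lambda'_kc'_k$, put $\pi_{ik}=\langle c_i,c'_k\rangle$. This matrix is doubly stochastic.

**Lemma 2.1.** (1) *If $I\subset J$, each of $\ell(J)/\ell(I)$ and $\mu(J)/\mu(I)$ is at most $C$ times the $C$-th power of the other. Hence $f^*$ satisfies the quasisymmetric condition, and the union of two intersecting intervals is comparable to the longer one.*

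(2) *We have $\kappa(sr)\le\sqrt s\,\kappa(r)$ for $s\ge1$, and $T_f(n)\le Cn^{1/3-\delta}$.*

(3) *We have*
$$G(x,f'(\bar x))\le\langle x-\bar x,f'(x)-f'(\bar x)\rangle=\sum_{i,k}\pi_{ik}E(\lambda_i,\lambda_k')\le C\,G(x,f'(\bar x)).$$

*Proof.* (1) Each half of an interval carries a fraction between $1/(1+M)$ and $M/(1+M)$ of its increment. Bisect $J$ repeatedly. Then $I$ contains a piece of length at least $\ell(I)/4$ and is covered by two pieces of length at most $2\ell(I)$. This gives both bounds.

(2) Let $A,B\ge1$ be the two ratios in (1). The energy ratio is $AB$, and the slope ratio is $(A/B)^{\pm1}\le AB$. Inserting an intermediate interval gives the first claim. By (1) we even have $(A/B)^{\pm1}\le C(AB)^{1-2\delta'}$ for some $\delta'>0$. Thus $\kappa(r)\le Cr^{1/2-\delta'}$, which gives the second claim.

(3) The number $\gamma(a,f'(b))=\int_b^a(f'(s)-f'(b))\,ds$ lies between $E(a,b)/(2+2M)$ and $E(a,b)$. Sum over the pairs $(a,b)=(\lambda'_k,\lambda_i)$ with the weights $\pi_{ik}$. □

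Passing from $f$ to $f^*$, and from $I$ to $f'(I)$, exchanges $\ell$ and $\mu$. It preserves $E$ and $\kappa$, and it inverts $m$. We call this *the symmetry*.

Let $V=\bigoplus_{i\le j}V_{ij}$ be the Peirce decomposition for the frame of $\bar x$ [11, Chapter IV]. For $y\in V$, let $y_{ii}$ be its component in $V_{ii}$. For $i\ne j$, let $y_{ij}=y_{ji}$ be half of its component in $V_{ij}$. We denote the $\ell_1,\ell_2,\ell_\infty$ norms of the eigenvalues by $\|\cdot\|_1,\|\cdot\|,\|\cdot\|_\infty$.

For index sets $S,S'$ that are equal or disjoint, put $V_{SS'}=\sum_{i\in S,j\in S'}V_{ij}$. For another index set $K$, put
$$\pi(S,K)=\sum_{i\in S,\,k\in K}\pi_{ik},\qquad \zeta(S,S',K)=\sum_{i\in S,\,j\in S',\,k\in K}(\lambda'_k-\lambda_i)(c'_k)_{ij}.$$
When $K$ contains all indices, $\zeta(S,S',K)$ is the component of $x-\bar x$ in $V_{SS'}$, or half of it.

**Lemma 2.2.** *Suppose the $\lambda_i$, $i\in S$, and the $\lambda'_k$, $k\in K$, lie in an interval of length $d$. Put*
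$$A^2=\sum_{i\in S,\,k\in K}\pi_{ik}(\lambda'_k-\lambda_i)^2\le d^2\pi(S,K),\qquad P^2=\pi(S',K).$$
*Then $\zeta=\zeta(S,S',K)$ satisfies*
$$\|\zeta\|_\infty\le Cd,\qquad\|\zeta\|\le C\min\{A,dP\},\qquad\|\zeta\|_1\le CAP.$$

*Proof.* The inequalities pass to direct sums, so let $V$ be simple. By the classification [11], $V$ is an algebra of Hermitian matrices over $\mathbb R,\mathbb C,\mathbb H$, or it has rank at most three.

In the matrix case, take the $c_i$ diagonal. Let $U$ be a unitary matrix whose columns generate the $c'_k$, so that $\pi_{ik}=|U_{ik}|^2$. Then $\zeta$ is the Hermitian part of $YU_{S'K}^*$, placed in rows $S$ and columns $S'$, where
$$Y=U_{SK}\operatorname{diag}(\lambda'_k)-\operatorname{diag}(\lambda_i)U_{SK}.$$
In Schatten norms, $\|Y\|=A$, $\|Y\|_\infty\le d$, $\|U_{S'K}\|=P$ and $\|U_{S'K}\|_\infty\le1$. Hölder's inequality gives the claims.

In rank at most three, $\zeta$ has at most 27 terms, and the three norms agree within a factor 3. The component of $c'_k$ in the subalgebra $V_{ii}+V_{ij}+V_{jj}$ is positive semidefinite. Hence $\|(c'_k)_{ij}\|\le(\pi_{ik}\pi_{jk})^{1/2}$, and each term has norm at most $\min\{d,A,dP,AP\}$. □

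The next lemma describes the local shape of $F$. It provides two weights for each block of a Peirce decomposition.

**Lemma 2.3.** *Let $\bar x\in V$, $T\ge T_f(n)$ and $\Lambda=\min\{n_*,\log_2(2T)\}$. There are an orthogonal decomposition $V=V_0\oplus\bigoplus_BV_B$, with each $V_B$ of the form $V_{SS'}$, a positive definite operator $H_0$ on $V_0$, and weights $m_B,\omega_B>0$ with $(\omega_B/m_B)^{\pm1}\le CT$, having the following property. If*
$$\langle x-\bar x,f'(x)-f'(\bar x)\rangle\le T, \tag{2.2}$$
*then $x-\bar x=\xi_0+\sum_B(\xi'_B+\xi''_B)$, where $\xi_0\in V_0$, $\xi'_B,\xi''_B\in V_B$, and*
$$\begin{gathered}\langle\xi_0,H_0\xi_0\rangle+\sum_B\omega_B\|\xi'_B\|^2\le C\Lambda T^2,\\ \sqrt{m_B}\,\|\xi'_B\|_\infty\le C,\qquad\sum_B\sqrt{m_B}\,\|\xi''_B\|_1\le C\Lambda T.\end{gathered} \tag{2.3}$$
*The same holds for $f'(x)-f'(\bar x)$ with $H_0^{-1},m_B^{-1},\omega_B^{-1}$.*

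*Proof.* Cut $\mathbb R$ into consecutive *cells* $I_\alpha$, $\alpha\in\mathbb Z$, of energy 1. Let $I_{\alpha\beta}$ be the convex hull of $I_\alpha\cup I_\beta$, with data $\ell_{\alpha\beta},\mu_{\alpha\beta},E_{\alpha\beta},m_{\alpha\beta}$. Adjacent cells are comparable by Lemma 2.1. So changing an index of $I_{\alpha\beta}$ by one gives a comparable interval.

Let $S_\alpha=\{i\mid\lambda_i\in I_\alpha\}$ and $K_\nu=\{k\mid\lambda'_k\in I_\nu\}$, assigning each endpoint to one cell. Put $v_{\alpha\nu}=(E_{\alpha\nu}\pi(S_\alpha,K_\nu))^{1/2}$ if $|\alpha-\nu|\ge2$, and $v_{\alpha\nu}=0$ otherwise. In the first case $E_{\alpha\nu}\le CE(\lambda_i,\lambda'_k)$ for $i\in S_\alpha$ and $k\in K_\nu$. Hence (2.2) gives
$$\sum_{\alpha,\nu}v_{\alpha\nu}^2\le CT. \tag{2.4}$$

*Step 1. Distant cells.* Let $V_0$ be the sum of the $V_{S_\alpha S_\beta}$ with $\beta-\alpha\ge3$, and let $H_0$ multiply each of them by $m_{\alpha\beta}$. We bound
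$$Z_\nu=\sqrt{m_{\alpha\beta}}\,\|\zeta(S_\alpha,S_\beta,K_\nu)\|$$
by Lemma 2.2 with $d=\ell_{\alpha\nu}$.

If $|\nu-\alpha|\le1$, then $m_{\alpha\beta}\ell_{\alpha\nu}^2\le CE_{\beta\nu}$, and the bound $dP$ gives $Z_\nu\le Cv_{\beta\nu}$. If $|\nu-\beta|\le1$, then $m_{\alpha\beta}\ell_{\alpha\nu}^2\le CE_{\alpha\nu}$, and the bound $A$ gives $Z_\nu\le Cv_{\alpha\nu}$.

For the other $\nu$, the bound $AP$ gives $Z_\nu\le Cv_{\alpha\nu}v_{\beta\nu}$, because
$$m_{\alpha\beta}\ell_{\alpha\nu}^2\le CE_{\alpha\nu}E_{\beta\nu}. \tag{2.5}$$
To see (2.5), let $J$ be the hull of the three cells. Any two of $I_{\alpha\beta},I_{\alpha\nu},I_{\beta\nu}$ cover $J$, so at least two of them are comparable to $J$. If $I_{\alpha\beta}$ is one of these, the left side is at most $CE(J)$, while $E_{\alpha\nu}E_{\beta\nu}\ge E(J)/C$. Otherwise $E_{\alpha\nu}E_{\beta\nu}\ge E(J)^2/C$, and we use $m_{\alpha\beta}=\mu_{\alpha\beta}^2/E_{\alpha\beta}\le\mu(J)^2$.

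Summing, and using the Frobenius norm of the matrix $v$, we get
$$\langle\xi_0,H_0\xi_0\rangle\le C(\|v\|^2+\|vv^T\|^2)\le CT^2.$$

*Step 2. The weights.* Put $\rho=\min\{1,T/n\}$, so that $\kappa(1/\rho)\le T$. Let $C_1$ bound the energy of seven consecutive cells. For $i\in S_\alpha$, consider all intervals that contain $\lambda_i$ and have energy in $[\rho,C_1]$. One of them is $I_\alpha$.

The union of two such intervals is comparable to the longer one. So their slopes differ by a factor at most $C\kappa(C/\rho)^2\le CT^2$. We can therefore choose $\omega_i\in2^{\mathbb Z}m(I_\alpha)$ within a factor $CT$ of all these slopes. For $b\in I_{\alpha-3,\alpha+3}$ this yields
$$\omega_i(b-\lambda_i)^2+\omega_i^{-1}(f'(b)-f'(\lambda_i))^2\le CT(E(\lambda_i,b)+\rho). \tag{2.6}$$
(If $E(\lambda_i,b)<\rho$, first enlarge the interval to energy $\rho$.)

Put indices in the same *group* if they have the same simple factor, cell and $\omega_i$. A *block* $B$ is an unordered pair of groups $S,S'$, possibly equal, from one simple factor and from cells whose indices differ by at most 2. Each group lies in at most $C\Lambda$ blocks.

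Fix which member of $B$ is called $S$, say $S\subset S_\alpha$. Set $V_B=V_{SS'}$, $m_B=m(I_\alpha)$, and $\omega_B=\omega_i$ for $i\in S$.

*Step 3. Nearby cells.* Split the component of $x-\bar x$ in $V_B$ according to the index $k$ in $\zeta$. The $k\in K_\nu$ with $|\nu-\alpha|\le3$ form $\xi'_B$, and the others form $\xi''_B$.

Since $\ell(I_\alpha)=m_B^{-1/2}$, Lemma 2.2 gives $\sqrt{m_B}\|\xi'_B\|_\infty\le C$. Together with (2.6), it also gives
$$\sum_B\omega_B\|\xi'_B\|^2\le C\Lambda T\sum_{i,k}\pi_{ik}(E(\lambda_i,\lambda'_k)+\rho)\le C\Lambda T^2.$$

Finally, let $S'\subset S_\beta$ and $|\nu-\alpha|\ge4$. Then $|\nu-\beta|\ge2$ and
$$\sqrt{m_B}\,\ell_{\alpha\nu}=\mu(I_\alpha)\ell_{\alpha\nu}\le E_{\alpha\nu}\le CE_{\beta\nu}.$$
Therefore
$$\sqrt{m_B}\,\|\xi''_B\|_1\le C\sum_{|\nu-\alpha|\ge4}\big(E_{\alpha\nu}\pi(S,K_\nu)+E_{\beta\nu}\pi(S',K_\nu)\big).$$
Summing over $B$ and using (2.4) completes (2.3). The assertion about $f'(x)-f'(\bar x)$ follows from the symmetry. □

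**Theorem 2.4.** *The upper bound in Theorem 1.1(1) holds.*

*Proof.* Let $T=\max\{T_f(n),T_0\}$, where the constant $T_0\ge1$ is chosen at the end. Multiplying $f$ and $y_0$ by a positive number, we may assume $G_0=T$. Apply Lemma 2.3 at the point $\bar x$ with $f'(\bar x)=y_0$.

*Step 1. The method.* We maintain $z\in V$ and, for each block, an idempotent $p_B\in V_{SS}+V_{S'S'}$. All are initially zero.

By the Peirce multiplication rules, multiplication by $p_B$ preserves $V_B$. Call its kernel in $V_B$ the *light* subspace, and the orthogonal complement in $V_B$ the *heavy* subspace. Let $H$ act as $\omega_B$ on the light subspace, as $m_B$ on the heavy subspace, and as $H_0$ on $V_0$. Write $|z|^2=\langle z,Hz\rangle$.

One iteration consists of the following.

(a) Let $\hat u$ minimize $F(x_0+u)-\langle y_0,u\rangle+\frac12|u-z|^2$ over all $u\in V$, and put $\hat w=f'(x_0+\hat u)-y_0$. Then $H\hat u+\hat w=Hz$.

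(b) Solve the Newton system $w=\hat w+H(u-\hat u)$, and put $d=u-\hat u$.

(c) Take the largest $\tau\in(0,1]$ such that, in every block, the light part $a_B$ of $z+\tau d$ satisfies $\omega_B\|a_B\|_\infty^2\le T$. Replace $z$ by $z+\tau d$.

(d) In every block, let $p$ be the sum of the spectral idempotents of $a_B$ for the eigenvalues $\pm\sqrt{T/\omega_B}$. Subtract $p\circ a_B$ from $z$, add $p$ to $p_B$, and update $H$.

We stop when the sum $\Theta$ of the step sizes $\tau$ reaches $T_0\Lambda^2T$.

In (d), $p$ is an even polynomial in $a_B$ without constant term. So $p\in V_{SS}+V_{S'S'}$, $p$ is orthogonal to $p_B$, and $p\circ a_B\in V_B$. The remainder $a_B-p\circ a_B$ stays light and is strictly below the threshold, so the next $\tau$ is positive. The heavy part of $z$ stays heavy.

Thus the old and the new $H$ agree on the new $z$. Moreover, the removal of $p\circ a_B$ decreases $|z|^2$ by $T\operatorname{tr}p$.

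*Step 2. The number of iterations.* By (2.1) and (a), $\Gamma(\hat u,\hat w)=\langle\hat u,\hat w\rangle$. Since $u\perp w$,
$$0=\langle\hat u+d,\hat w+Hd\rangle=\Gamma(\hat u,\hat w)+\langle d,Hz\rangle+|d|^2.$$
Hence $|z+\tau d|^2\le|z|^2-2\tau\Gamma(\hat u,\hat w)$. Put $R=\sum_B\operatorname{tr}p_B$. Summing over the iterations, we have at all times
$$0\le|z|^2+TR\le-2\sum\tau\,\Gamma(\hat u,\hat w)\le2\Theta T. \tag{2.7}$$
An iteration with $\tau<1$ increases $R$ by at least one. So the number of iterations is at most $\Theta+R\le3\Theta\le3(T_0\Lambda^2T+1)$.

*Step 3. The accumulated errors.* Put $\tilde u=\Theta^{-1}\sum\tau d$ and $\tilde w=\Theta^{-1}\sum\tau Hd$, each term taken with the $H$ of its iteration.

Let $z_0$ be the component of the final $z$ in $V_0$, and $h_B$ its heavy part in $V_B$. Let $l_B$ be its light part plus all pieces removed from this block in (d). By Step 1,
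$$\Theta\tilde u=z_0+\sum_B(l_B+h_B),\qquad\Theta\tilde w=H_0z_0+\sum_B(\omega_Bl_B+m_Bh_B).$$
The summands of $l_B$ are supported on orthogonal idempotents. So $\omega_B\|l_B\|_\infty^2\le T$, and by (2.7),
$$\langle z_0,H_0z_0\rangle+\sum_B(\omega_B\|l_B\|^2+m_B\|h_B\|^2)\le2\Theta T.$$

Multiplication by $p_B$ has eigenvalues in $\{0,\frac12,1\}$. So the heavy part of any $\xi\in V_B$ has squared norm at most
$$2\langle p_B\circ\xi,\xi\rangle=2\langle p_B,\xi^2\rangle\le2\operatorname{tr}(p_B)\|\xi\|_\infty^2.$$

For $x$ satisfying (2.2), we now combine these bounds with (2.3), $\omega_B/m_B\le CT$ and $R\le2\Theta$:
$$\begin{aligned}|\langle H_0z_0,\xi_0\rangle|+\sum\omega_B|\langle l_B,\xi'_B\rangle|&\le C\sqrt{\Theta T}\,\sqrt\Lambda\,T,\\ \sum\omega_B|\langle l_B,\xi''_B\rangle|\le\sum\omega_B\|l_B\|_\infty\|\xi''_B\|_1&\le C\Lambda T^2,\\ \sum m_B|\langle h_B,\xi'_B\rangle|\le C\sqrt{\Theta T}\sqrt R&\le C\Theta\sqrt T,\\ \sum m_B|\langle h_B,\xi''_B\rangle|&\le C\sqrt{\Theta T}\,\Lambda T.\end{aligned}$$
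The same estimates apply to $\tilde u$ and $f'(x)-y_0$. Dividing by $\Theta$, we find under (2.2) that
$$|\langle\tilde w,x-\bar x\rangle|\le\varepsilon T,\qquad|\langle\tilde u,f'(x)-y_0\rangle|\le\varepsilon T,\qquad\varepsilon:=C/\sqrt{T_0}. \tag{2.8}$$

*Step 4. The new gap.* The function $t\mapsto\langle t\tilde u,f'(\bar x+t\tilde u)-y_0\rangle$ is continuous and vanishes at $0$. By (2.8), it cannot equal $T$ for $|t|<1/\varepsilon$. Lemma 2.1(3) and the symmetry give
$$G(\bar x\pm\tilde u/\varepsilon,y_0)\le T,\qquad G(\bar x,y_0\pm\tilde w/\varepsilon)\le T. \tag{2.9}$$

The function $\phi(t)=G(\bar x+t(x_0-\bar x),y_0)$ satisfies $\phi(1)=T$. By Lemma 2.1(3), $t\phi'(t)\le C\phi(t)$. So for $\varepsilon<1$, convexity gives
$$G(x_0+\tilde u,y_0)\le(1-\varepsilon)\,\phi\Big(\frac1{1-\varepsilon}\Big)+\varepsilon T\le\big((1-\varepsilon)^{-C}+\varepsilon\big)T.$$

For every $w\in V$ we have
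$$G(x_0,y_0+w)=T+G(\bar x,y_0+w)-\langle x_0-\bar x,w\rangle.$$
Taking $w=\pm\tilde w/\varepsilon$ and using $G\geq0$ shows that $|\langle x_0-\bar x,\tilde w\rangle|\le2\varepsilon T$. Also $G(\bar x,y_0+\tilde w)\le\varepsilon T$, by (2.9) and convexity. Hence $G(x_0,y_0+\tilde w)\le(1+3\varepsilon)T$.

By (2.1), a large enough $T_0=T_0(M)$ therefore ensures $\Gamma(\tilde u,\tilde w)\le1.4\,T$.

The pair $(2\Theta)^{-1}\sum\tau(u,w)$ lies in $L\times L^\perp$. It is the midpoint of $(\tilde u,\tilde w)$ and $\Theta^{-1}\sum\tau(\hat u,\hat w)$. At the latter point $\Gamma\le0$, by (2.7) and convexity. Adding the midpoint to $(x_0,y_0)$ thus gives a feasible pair of gap at most $0.7\,G_0$. Two runs halve the gap. □

On $\mathbb R^n$, the operator $H$ is diagonal, each entry changes at most once per run, and (a) consists of $n$ scalar monotone equations. In general, (a) is a strongly convex problem that does not involve $L$.

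We turn to lower bounds. Say that a closed proper convex $F$ *resists $k$ systems* if there are a start $(x_0,y_0)$ and a rule for answering any $k$ successive systems $(H_j,g_j)$ by pairs with $w_j=H_ju_j+g_j$, such that the following holds at the end. There are orthogonal subspaces $U\ni u_1,\dots,u_k$ and $W\ni w_1,\dots,w_k$, and vectors $u^\circ,w^\circ$ with
$$u^\circ\perp W,\qquad w^\circ\perp U,\qquad\Gamma(u^\circ,w^\circ)<-G_0/2. \tag{2.10}$$
Since $w=Hu+g$ means $u=H^{-1}w-H^{-1}g$, this property holds for $F$ exactly when it holds for $F^*$.

**Lemma 2.5.** *If $F$ resists $k$ systems, then no deterministic method using $k$ systems always returns a feasible $x$ with error at most $G_0/2$.*

*Proof.* The answers are correct both for $L=U$ and for $L=W^\perp$. So the output is the same in both cases, and feasibility for $L=U$ forces it to be $x_0+u$ with $u\in U$.

For $L=W^\perp$, the point $x_0+u^\circ$ is feasible. The objective at $x_0+u$ exceeds that at $x_0+u^\circ$ by $\Gamma(u,w^\circ)-\Gamma(u^\circ,w^\circ)$. Here $\Gamma(u,w^\circ)\ge0$ because $u\perp w^\circ$. So the error exceeds $G_0/2$. □

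The next lemma says that no quadratic form distinguishes all flat vectors from all vectors with a large coordinate.

**Lemma 2.6.** *Let $Q$ be a positive definite quadratic form on a subspace $Z\subset\mathbb R^q$ of dimension at least $q/2+1$. There are an index $i$ and $\varphi,\psi\in Z$ with*
$$\|\varphi\|_\infty\le1,\qquad\varphi_i=0,\qquad\psi_i=\sqrt q/4,\qquad Q(\varphi)=Q(\psi).$$

*Proof.* Let $Y$ be the symmetric matrix that inverts $Q$ on $Z$ and vanishes on $Z^\perp$. Then $Y_{ii}=\max\{y_i^2\mid y\in Z,\ Q(y)\le1\}$. Scale $Q$ so that the largest diagonal entry is $Y_{ii}=1$. This provides $\psi\in Z$ with $\psi_i=\sqrt q/4$ and $Q(\psi)=q/16$.

Since $\operatorname{tr}Y\le q$, at most $q/4$ eigenvalues of $Y$ exceed 4. So $Z$ has a subspace of dimension at least $q/4$ on which $Q(y)\ge\|y\|^2/4$ and $y_i=0$. An extreme point of its intersection with $[-1,1]^q$ has at least $q/4$ coordinates $\pm1$. Hence $Q\ge q/16$ at this point. Scale it down to obtain $\varphi$. □

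**Theorem 2.7.** *The lower bound in Theorem 1.1(1) holds.*

*Proof.* Identify $\mathbb R^n$ with the span of a Jordan frame $c_1,\dots,c_n$, and put $T=T_f(n)$. With $k=0$ and arbitrary $a$ and $\sigma>0$, the construction below shows that at least one system is needed. So we may assume that $T$ is large.

Put $r=n/(T-1)$. Then $\kappa(r)>T-1$. By the symmetry, we may assume that there are $I\subset J$ with
$$E(J)\le rE(I),\qquad m(J)\ge(T-1)^2m(I).$$
Set $q=\lceil E(J)/E(I)\rceil$, $s=\ell(I)$ and $t=\mu(J)$. Then $(T-1)^2\le q\le2r$ and
$$\sqrt q\,st\ge E(J)\sqrt{m(J)/m(I)}\ge(T-1)E(J).$$

Fix $a\in I$ and $b=f'(a)$. By Lemma 2.1 and the symmetry,
$$\gamma(a+s',b)\le CE(I)\quad(|s'|\le s),\qquad\gamma(a,b+t)\le CE(J). \tag{2.11}$$
Choose $\sigma>0$ so that $\tau=f'(a+\sigma)-b$ satisfies $\sigma\tau=\sqrt q\,st/8$. Start from $x_0=ae+\sigma c_1$ and $y_0=be$. Then
$$G_0\ge\sigma\tau/C\ge(T-1)E(J)/C. \tag{2.12}$$

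Let $k=\lfloor\varepsilon(T-1)\rfloor$ for a small constant $\varepsilon$. Then $1+kq\le n$ and $q-2k\ge q/2+1$. Take disjoint sets $S_1,\dots,S_k\subset\{2,\dots,n\}$ of size $q$.

Put $v_0^-=-\sigma c_1$. We construct vectors $v_j^\pm$ supported on $S_j$, and set $d_j=v_{j-1}^-+v_j^+$. After the $j$-th answer we will have
$$d_1,\dots,d_j,v_j^-\ \perp\ w_1,\dots,w_j. \tag{2.13}$$

Given $(H_j,g_j)$, let $Z$ consist of the vectors supported on $S_j$ and orthogonal to the $2j$ vectors
$$w_1,\dots,w_{j-1},\qquad g_j,\qquad H_jd_1,\dots,H_jd_{j-1},\qquad H_jv_{j-1}^-.$$
Lemma 2.6, applied to the form of $H_j$, gives $i_j,\varphi_j,\psi_j$. Put $v_j^\pm=\frac s2(\varphi_j\pm\psi_j)$, so that $\langle v_j^+,H_jv_j^-\rangle=0$.

Answer as if $L=\operatorname{span}\{d_1,\dots,d_j\}$. Then $w_j\perp d_1,\dots,d_j$. Since $u_j$ is a combination of $d_1,\dots,d_{j-1},v_{j-1}^-,v_j^+$, we also have $w_j=H_ju_j+g_j\perp v_j^-$. The remaining relations in (2.13) follow from the induction hypothesis and $v_j^\pm\in Z$.

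At the end, let $U$ be the span of the $d_j$, let $W$ be the span of the $w_j$, and put
$$u^\circ=\sum_jd_j+v_k^-=-\sigma c_1+s\sum_j\varphi_j,\qquad w^\circ=\tau c_1+t\sum_jc_{i_j}.$$
By (2.13), $U\perp W$ and $u^\circ\perp W$. Also $\langle w^\circ,v_j^\pm\rangle=\pm\sigma\tau$ for all these vectors, including $v_0^-$. So $w^\circ\perp U$.

In both gaps on the right of (2.1), the first coordinate contributes zero. So (2.11) gives
$$\Gamma(u^\circ,w^\circ)+G_0\le CkqE(I)+CkE(J)\le CkE(J).$$
By (2.12), this is less than $G_0/2$ when $\varepsilon$ is small. Lemma 2.5 finishes the proof. □

**Corollary 2.8.** *Let $f(t)=|t|^p$ with $1<p<\infty$ fixed. Then $N_f(V)$ has exact order $n^{|p-2|/(2p+|p-2|)}$ on $\mathbb R^n$ and on products of second-order cones. On every $V$ it has this order up to a factor $O(\log^2(2n))$.*

*Proof.* By the symmetry, we may assume $p\ge2$. Up to constants, $m(I)$ equals $R_I^{p-2}$, where $R_I=\max_{t\in I}|t|$. This implies (1.7).

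If $I\subset J$ and $R_J\ge2R_I$, then $\ell(J)/\ell(I)\ge R_J/(4R_I)$. Hence $E(J)/E(I)\ge(R_J/R_I)^p/C$. The intervals $[0,1]\subset[0,R]$ attain this order. So $\kappa(r)$ has order $r^{1/2-1/p}$, and (1.8) gives the exponent. □

## 3. Functions outside the condition

In this section $f$ is as in Theorem 1.1(2). We first show that, after rescaling, the graph of $\partial f$ comes arbitrarily close to a right-angled corner.

**Lemma 3.1.** *For every $\varepsilon>0$ there are $a,b,s,t$ with $st<0$ and*
$$\gamma(a,b)=0,\qquad\gamma(a+s,b)\le\varepsilon|st|,\qquad\gamma(a,b+t)\le\varepsilon|st|.$$

*Proof.* Two points of the graph of $\partial f$ satisfy $\gamma(a',b)+\gamma(a,b')=(a'-a)(b'-b)$. So it suffices to find three points $(a_-,b_-),(a,b),(a_+,b_+)$ of the graph with
$$s=a_+-a>0,\quad t=b_--b<0,\quad0\le a-a_-\le\varepsilon s,\quad0\le b_+-b\le\varepsilon|t|.$$
Affine changes of the variable, including reflections, do not affect the lemma.

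Case 1. The domain of $f$ is not $\mathbb R$. We may assume that it has a finite infimum $a_*$. Fix $(a_+,b_+)$ with $a_+$ in its interior. Choose $(a,b)$ with $a>a_*$ close to $a_*$, and then choose $b_-$ very negative. A minimizer $a_-$ of $f(x)-b_-x$ on $[a_*,a]$ is a global minimizer, and it gives the third point.

Case 2. The function $f$ is finite. Then $\mu=f''$ is a nonzero, locally finite measure. Suppose that $\mu(I)\le M\mu(I')$ for all adjacent closed intervals of equal length. Then $\mu$ has no atoms, is positive on intervals and is infinite on half-lines. So $f$ satisfies the quasisymmetric condition, a contradiction.

Hence, for an integer $k\ge1/\varepsilon$, we may assume that $\mu[-k,0]>(1+k)^k\mu[0,k]$. Some $j\in\{0,\dots,k-1\}$ then satisfies
$$\mu[-j-1,k]>(1+k)\,\mu[-j,k].$$
Take $a_-=-j-1$ and $a=-j$ with the left derivatives of $f$, and $a_+=k$ with the right derivative. □

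**Lemma 3.2.** *There is an absolute constant $n_0$ with the following property. For $q\ge n_0$, a positive definite $H$ on $\mathbb R^q$ and $g\in\mathbb R^q$, there are $u\perp w$ with $w=Hu+g$, and distinct indices $i_1,\dots,i_4\ne1$, such that*
$$u_{i_1},\,-u_{i_2}\ge\|u\|/40,\qquad w_{i_3},\,-w_{i_4}\ge\|w\|/40.$$

*Proof.* If $g=0$, take $u=w=0$. Otherwise, rescale $u$ and $w$ by positive numbers so that $Y=(\mathrm{Id}+H)^{-1}$ has trace $q/2$ and $v=Yg$ has norm 1.

At least $q/3$ indices have $Y_{ii}\ge1/4$, and at least $q/3$ have $Y_{ii}\le3/4$. The vector $v$ and each row of $Y$ have at most 2500 entries of modulus above $1/50$. So for large $q$ we can successively choose distinct $i_1,i_2\neq1$ of the first kind and $i_3,i_4\ne1$ of the second kind, with $|v_i|,|Y_{il}|\le1/50$ for distinct $i,l$ among them.

Let $z$ have entries $1,-1,1,-1$ at these indices and zeros elsewhere. Put
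$$u=-v+tYz,\qquad w=v+t(\mathrm{Id}-Y)z.$$
Then $w=Hu+g$. The product $\langle u,w\rangle$ is a quadratic in $t$ with positive leading coefficient, and it is at most $-1+2t+t^2$ for $t\ge0$. So it vanishes at some $t\ge0.4$.

For this $t$, the four required numbers are at least $t(\frac14-\frac3{50})-\frac1{50}\ge t/8$, while $\|u\|,\|w\|\le1+2t\le5t$. □

The following theorem contains Theorem 1.1(2), by (1.3) and Lemma 2.5.

**Theorem 3.3.** *Let $F$ be a closed convex function on a Euclidean space, and let $n\ge n_0$. Suppose that there are orthonormal $c_1,\dots,c_n$ with*
$$F\Big(\sum a_ic_i\Big)=\sum f(a_i),\qquad F^*\Big(\sum b_ic_i\Big)=\sum f^*(b_i).$$
*Then $F$ resists $k=\lfloor(n-n_0)/4\rfloor$ systems.*

*Proof.* We maintain orthogonal subspaces $U,W$, a partition $P\cup Q\cup R$ of $\{1,\dots,n\}$ with $1\in R$, and vectors $p_i\perp W$, $q_i\perp U$ for $i\in R$.

Initially $U=W=0$, $P=Q=\varnothing$, $p_1=q_1=-c_1$, and $p_i=q_i=c_i$ for $i>1$. Later, $p_i$ exceeds its initial value by a nonnegative combination of the $c_l$ with $l\in P$, and $q_i$ by one of the $c_l$ with $l\in Q$. In particular, $\langle p_i,q_l\rangle=\delta_{il}$.

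Given a system $(H,g)$, let $U'\supset U$ be the space of vectors orthogonal to $W$ and to all $q_i$. For $\hat u\in\mathbb R^R$, let $u$ minimize $\frac12\langle u,Hu\rangle+\langle g,u\rangle$ over $\sum\hat u_ip_i+U'$. Put $w=Hu+g$ and $\hat w_i=\langle w,p_i\rangle$. Then
$$u\perp W,\qquad w\perp U',\qquad\langle u,q_i\rangle=\hat u_i,\qquad\langle u,w\rangle=\langle\hat u,\hat w\rangle.$$

The minimum value is a strictly convex quadratic function of $\hat u$, with gradient $\hat w$. So we can choose $\hat u\perp\hat w$ and $i_1,\dots,i_4$ by Lemma 3.2. Answer $(u,w)$, and add $u$ to $U$ and $w$ to $W$. These spaces remain orthogonal.

Move $i_3,i_4$ to $P$ and $i_1,i_2$ to $Q$. For each remaining $i$, make $p_i$ orthogonal to $w$ by adding a multiple of $p_{i_3}$ or $p_{i_4}$ with coefficient in $[0,40]$. In the same way, make $q_i$ orthogonal to $u$ by using $q_{i_1}$ or $q_{i_2}$. This restores all the stated properties.

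After $k$ systems we have $p_1=-c_1+p'$ and $q_1=-c_1+q'$. Here $p'$ and $q'$ are supported on $P$ and $Q$, with coordinates in $[0,D]$ for $D=41^k$.

The number $D$ does not depend on the systems asked, so the start can be fixed in advance. Apply Lemma 3.1 with $\varepsilon=1/(8nD^2)$. Put $\sigma=s/D$, $\tau=t/D$, $\Delta=-\sigma\tau>0$ and $e=\sum c_i$. By convexity,
$$\gamma(a+\lambda\sigma,b)\le\frac\Delta{8n},\qquad\gamma(a,b+\lambda\tau)\le\frac\Delta{8n}\qquad(0\le\lambda\le D).$$

Start from $x_0=ae+\sigma c_1$ and $y_0=be+\tau c_1$. Then
$$G_0=\gamma(a+\sigma,b)+\gamma(a,b+\tau)+\Delta\in[\Delta,\tfrac54\Delta].$$
The vectors $u^\circ=\sigma p_1\perp W$ and $w^\circ=\tau q_1\perp U$ satisfy
$$\Gamma(u^\circ,w^\circ)=G(ae+\sigma p',be+\tau q')-\Delta\le-\tfrac78\Delta<-G_0/2.$$
This is (2.10). □

**Example 3.4.** The functions $\mathrm e^t$, $\mathrm e^{-t}$, $-\ln t$, $t\ln t$, $|t|$ and the Huber function all need at least $(n-n_0)/4$ systems, since none has a derivative that is a homeomorphism of $\mathbb R$. So does $\cosh t$, whose derivative is a homeomorphism but violates (1.7). On $\mathbb R^n$, the whole subspace $L$ can be recovered from $n$ systems, so there the linear order cannot be raised.

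**Example 3.5.** Consider the circular cone $\mathcal L_\theta=\{(x_1,x_2)\mid x_1\ge\|x_2\|\cot\theta\}$ and its trace function
$$f^{\rm tr}(x)=f(x_1-\|x_2\|\cot\theta)+f(x_1+\|x_2\|\tan\theta).$$
Let $f$ be convex and $C^2$. By [16, Theorem 2.4], $f^{\rm tr}$ is convex on $\mathcal L_\theta$ if $\theta\le45^\circ$ and $f$ decreases, or if $\theta\ge45^\circ$ and $f$ increases. Neither kind of $f$ satisfies the quasisymmetric condition.

Let $F$ be the sum of $n$ copies of $f^{\rm tr}$ on $\mathcal L_\theta^n$, extended by $+\infty$. It is even in each $x_2$. So on the span of the axes, $F^*$ is the conjugate of the restriction of $F$. Theorem 3.3 applies with the scalar function $2f$ restricted to $[0,\infty)$. Thus these convex trace functions need at least $(n-n_0)/4$ systems.

## 4. Conclusion

Convexity alone does not make a trace function easy to minimize. Apart from the two trivial cases excluded in Theorem 1.1, a deterministic method can halve the gap from every start with $o(n)$ Newton systems exactly when $f'$ is quasisymmetric. The number of systems is then determined, up to a squared logarithm, by the rank and the scalar modulus $\kappa$. The dimension of the algebra plays no role.

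We have counted Newton systems, not arithmetic operations, and our lower bounds do not cover randomized methods. We also leave open whether the logarithmic factor is needed for matrix algebras.
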